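# Limit theory for the generalized SOBI estimator with heavy-tailed conditionally heteroscedastic components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized SOBI (gSOBI) estimator separates independent time series through their linear and quadratic autocorrelations. Its limiting distribution is known under finite eighth moments, which fitted GARCH models often lack. We show that, when its criterion identifies the components, the estimator is consistent under finite variances, and for ARMA-GARCH components without any moment condition. We extend its asymptotic expansion to all such ARMA-GARCH components. For every row belonging to a component with finite variance, we find the rates and limiting distributions of the off-diagonal elements. Root-$n$ normality needs only sixth moments of the two components concerned, and this order is sharp. The slowest rate, $n^{1/4}\log n$, occurs at tail index four, and heavier tails make the estimator faster again. We also show that the identification condition used so far does not ensure consistency, and give a correction.

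*Keywords:* ARMA-GARCH Processes, Blind Source Separation, Regular Variation, Stable Distribution, Tail Process

## 1 Introduction

Independent component analysis (ICA) reduces the modelling of a multivariate time series to univariate problems. SOBI (Belouchrani et al., 1997) does this through autocovariances, and its limit theory is given in Miettinen et al. (2016). To exploit volatility clustering as well, Miettinen, Matilainen, Nordhausen and Taskinen (2018), henceforth MMNT, added quadratic autocovariances and called the result gSOBI. Their Theorem 1 gives consistency and a root-$n$ expansion, and their Corollary 1 gives limiting normality under finite eighth moments. We refer throughout to their arXiv version, and know of no later result for gSOBI under weaker moment conditions.

Moment conditions are a real restriction here. Two of the seven GARCH models fitted by MMNT have infinite fourth moments, so that the population criterion does not exist. The sample autocorrelations of the squares of such series have random limits (Davis and Mikosch, 1998; Mikosch and Stărică, 2000). Likewise, least squares in autoregressions with GARCH noise slows down as the tail index decreases to two, and then becomes inconsistent (Zhang and Ling, 2015).

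Work on ICA with heavy tails has mostly concerned other estimators and serially independent sources or shocks. Chen and Bickel (2005) found that prewhitening can remain valid, Anderson et al. (2015) designed a special algorithm, and Davis and Ng (2023) studied consistency of distance covariance ICA. The limiting normality of the last method was obtained by Martinoli et al. (2026) under more than four moments. Lietzén et al. (2021) derived nonstandard limits for a second-order method under long memory.

In this paper we extend the theorem of MMNT to heavy tails and determine the resulting limit laws. The main difficulty is that the terms of the criterion grow at different random rates, so that the error in one term can exceed the whole of another. We resolve the components one order of magnitude at a time.

Sections 2 and 3 describe the models. Section 4 contains the estimator and the results, Section 5 returns to the data of MMNT, and Section 6 concludes. The proofs are in the Appendix.

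## 2 Independent component model

We observe $\boldsymbol x_t=\boldsymbol\Omega\boldsymbol s_t$, $t=1,\dots,n$, where $\boldsymbol\Omega$ is a nonsingular $p\times p$ matrix, and estimate $\boldsymbol\Gamma=\boldsymbol\Omega^{-1}$. Our first two assumptions are the following.

- **(B1)** The process $\boldsymbol s$ is strictly stationary and ergodic, and its component series $s_1,\dots,s_p$ are independent.
- **(B2)** Each component either has mean zero, unit variance and a bounded spectral density, or is an ARMA-GARCH process of Section 3 with infinite variance.

The estimator is affine equivariant, so we take $\boldsymbol\Omega=\boldsymbol I_p$. In general, $\hat\gamma_{jl}$ should be read as an element of $\hat{\boldsymbol\Gamma}\boldsymbol\Omega$.

Let $\hat{\boldsymbol S}$ be the sample covariance matrix with divisor $n$, and $\boldsymbol R$ the sample correlation matrix. Put
$$\tilde s_{tj}=s_{tj}-\bar s_j,\qquad y_{tj}=\tilde s_{tj}/\hat S_{jj}^{1/2},\qquad g_{jl}=\hat\gamma_{jl}\hat S_{ll}^{1/2},$$
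with $\tilde s_{tj}=y_{tj}=0$ outside $1\le t\le n$. The estimated components are $\boldsymbol G\boldsymbol y_t$, where $\boldsymbol G=(g_{jl})$ has rows $\boldsymbol g_j^T$. Thus consistency means $\boldsymbol G\to_P\boldsymbol I_p$, whether or not variances exist. If they exist, this is equivalent to $\hat{\boldsymbol\Gamma}\to_P\boldsymbol I_p$.

For a series $x$ we write $\|x\|_r^r=\sum_{t=1}^n|x_t|^r$ and
$$h_\tau(x)_t=x_t(x_{t+\tau}^2+x_{t-\tau}^2).$$

## 3 ARMA-GARCH model

By an ARMA-GARCH process we mean the strictly stationary solution of
$$s_t=(\psi*z)_t=\sum_{i\ge0}\psi_iz_{t-i},\qquad z_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\omega+\alpha z_{t-1}^2+\beta\sigma_{t-1}^2 .$$
Here the $\epsilon_t$ are iid standard normal, $\omega>0$, $\alpha,\beta\ge0$ and $\mathrm E\log(\alpha\epsilon_0^2+\beta)<0$. The filter $\psi$ is a causal ARMA filter with no moving average roots on the unit circle, scaled so that $\sum\psi_i^2=1$. If $\alpha+\beta<1$ we take $\omega=1-\alpha-\beta$. Independent processes of this kind satisfy (B1) and (B2). The signs of the $z_t$ are iid, symmetric and independent of the series $|z|$.

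For $\alpha>0$, the *tail index* $\kappa$ is the positive root of $\mathrm E(\alpha\epsilon_0^2+\beta)^{\kappa/2}=1$. For $\alpha=0$ we put $\kappa=\infty$. The variance is finite exactly when $\kappa>2$, and MMNT assume $\kappa>8$. We write
$$L_n(r)=n\ \ (r<\kappa),\qquad L_n(r)=n\log n\ \ (r=\kappa),\qquad L_n(r)=n^{r/\kappa}\ \ (r>\kappa).$$

We use the following facts for $\alpha>0$ (Mikosch and Stărică, 2000; Basrak et al., 2002; Francq and Zakoïan, 2006). The series $z$ is geometrically $\beta$-mixing, $P(|z_0|>x)\sim c_0x^{-\kappa}$, and the tail of $\sigma_0$ has the same order. The vector $(z_1,\dots,z_m)$ is regularly varying, with the same limit measure as the vector with elements $\sigma_1\epsilon_t\prod_{u=1}^{t-1}(\alpha\epsilon_u^2+\beta)^{1/2}$.

Hence, given $|z_0|>x$, the series $z/x$ converges in finite-dimensional distributions to a *tail process* $Y$ as $x\to\infty$. Moreover $Y_t\to0$ as $|t|\to\infty$, and $\vartheta=P(\sup_{t<0}|Y_t|\le1)>0$ (Basrak and Segers, 2009). The product form shows that almost surely no $Y_t$ vanishes, and that $(Y_1,\dots,Y_m)$ has a density given $(Y_t)_{t\le0}$. Since $\psi_0\ne0$, we obtain:

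**(N)** A nonzero homogeneous polynomial in finitely many $(\psi*Y)_t$, $t\ge1$, is almost surely nonzero.

Let $Q^{(1)},Q^{(2)},\dots$ be iid with the law of $Y/\sup_t|Y_t|$ given $\sup_{t<0}|Y_t|\le1$. Let $\Lambda_1<\Lambda_2<\cdots$ be an independent unit rate Poisson process. The *clusters* of $z$ and of $s$ are
$$Z^{(i)}=(c_0\vartheta/\Lambda_i)^{1/\kappa}Q^{(i)},\qquad X^{(i)}=\psi*Z^{(i)}. \tag{1}$$
Property (N) carries over to each $X^{(i)}$.

## 4 Generalized SOBI estimator

Fix finite sets $\mathcal T_1$ and $\mathcal T_2\neq\emptyset$ of positive lags, a weight $0\le b<1$, and $\lambda\in\{0,1\}$. For $\boldsymbol u\in\mathbb R^p$ let
$$A_\tau(\boldsymbol u)=\frac1n\sum_t(\boldsymbol u^T\boldsymbol y_t)(\boldsymbol u^T\boldsymbol y_{t+\tau}),\qquad P_\tau(\boldsymbol u)=\frac1n\sum_t(\boldsymbol u^T\boldsymbol y_t)^2(\boldsymbol u^T\boldsymbol y_{t+\tau})^2-2\lambda A_\tau(\boldsymbol u)^2,$$
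$$F(\boldsymbol u)=b\sum_{\tau\in\mathcal T_1}A_\tau(\boldsymbol u)^2+(1-b)\sum_{\tau\in\mathcal T_2}(P_\tau(\boldsymbol u)-1)^2 .$$

**Definition 1.** The estimator $\hat{\boldsymbol\Gamma}$ is any maximizer of $\sum_jF(\boldsymbol g_j)$ subject to $\boldsymbol G\boldsymbol R\boldsymbol G^T=\boldsymbol I_p$.

Both the criterion and the constraint depend only on $\hat{\boldsymbol\Gamma}(\boldsymbol x_t-\bar{\boldsymbol x})$. The choice $\lambda=0$ is gSOBI. The choice $\lambda=1$ replaces the quadratic autocovariance by the cross-cumulant used by Hyvärinen (2001).

### 4.1 Estimating equations

Write $\boldsymbol T=\nabla F/2$. Rotating two rows of a maximizer shows that
$$\boldsymbol g_l^T\boldsymbol T(\boldsymbol g_j)=\boldsymbol g_j^T\boldsymbol T(\boldsymbol g_l),\qquad \boldsymbol G\boldsymbol R\boldsymbol G^T=\boldsymbol I_p. \tag{2}$$
Let $\hat\mu_{\tau j}=A_\tau(\boldsymbol e_j)$, $\hat q_{\tau j}=P_\tau(\boldsymbol e_j)-1$ and $T_{jl}=\boldsymbol e_l^T\boldsymbol T(\boldsymbol e_j)$. Then $T_{jl}=n^{-1}\sum_t\hat w_{tj}y_{tl}$, where
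$$\hat w_{tj}=b\sum_{\mathcal T_1}\hat\mu_{\tau j}(y_{t+\tau,j}+y_{t-\tau,j})+2(1-b)\sum_{\mathcal T_2}\hat q_{\tau j}\{h_\tau(y_j)_t-2\lambda\hat\mu_{\tau j}(y_{t+\tau,j}+y_{t-\tau,j})\}. \tag{3}$$

Call component $j$ *light* if it has finite variance and $\mathrm E(s_{0j}^2s_{\tau j}^2)<\infty$ for all $\tau\in\mathcal T_2$, and *heavy* otherwise. For light components put
$$\mu_{\tau j}=\mathrm E(s_{0j}s_{\tau j}),\quad \nu_{\tau j}=\mathrm E(s_{0j}^2s_{\tau j}^2)-1,\quad \chi_{\tau j}=\nu_{\tau j}-2\mu_{\tau j}^2,\quad q_{\tau j}=\nu_{\tau j}-2\lambda\mu_{\tau j}^2,$$
and
$$\begin{aligned}
a_j&=2b\sum_{\mathcal T_1}\mu_{\tau j}^2+4(1-b)\sum_{\mathcal T_2}q_{\tau j}(q_{\tau j}+1),\\
d_{jl}&=2b\sum_{\mathcal T_1}\mu_{\tau j}\mu_{\tau l}+4(1-b)\sum_{\mathcal T_2}q_{\tau j}\{1+2(1-\lambda)\mu_{\tau j}\mu_{\tau l}\}.
\end{aligned}$$
Let $c_{jl}=d_{lj}-a_j$ and $D_{jl}=a_j+a_l-d_{jl}-d_{lj}$, that is,
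$$D_{jl}=2b\sum_{\mathcal T_1}(\mu_{\tau j}-\mu_{\tau l})^2+4(1-b)\sum_{\mathcal T_2}\{q_{\tau j}^2+q_{\tau l}^2-2(1-\lambda)(q_{\tau j}+q_{\tau l})\mu_{\tau j}\mu_{\tau l}\}.$$
For $\lambda=0$ these are the constants of MMNT. Substituting $\hat\mu$ and $\hat q$ gives $\hat a_j,\hat d_{jl},\hat c_{jl}$ and $\hat D_{jl}$, which are defined for heavy components too.

### 4.2 Identification

For unit vectors supported on the light components, the population version of $F$ is
$$F_0(\boldsymbol u)=b\sum_{\mathcal T_1}\Big(\sum_k\mu_{\tau k}u_k^2\Big)^2+(1-b)\sum_{\mathcal T_2}\Big\{\sum_k\chi_{\tau k}u_k^4+2(1-\lambda)\Big(\sum_k\mu_{\tau k}u_k^2\Big)^2\Big\}^2 .$$
Our identification condition concerns the light components only.

- **(B3)** Among orthogonal matrices indexed by the light components, with rows $\boldsymbol u_j^T$, only the signed permutations maximize $\sum_jF_0(\boldsymbol u_j)$. Also $D_{jl}\ne0$ for all light $j\ne l$.

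Assumption (A3) of MMNT asks instead that, for $\lambda=0$ and each pair, some summand in the two sums of $D_{jl}$ be nonzero. This does not make the maximizer consistent, even in their ARMA-GARCH model.

**Example 1.** Take $\lambda=0$, $\mathcal T_2=\{1\}$ and two independent copies of $s_t=(z_t+z_{t-1}-z_{t-2}-z_{t-3})/2$, with $\alpha=0.1$ and $\beta=0$. The eighth moments are finite, $\mu_1=1/4$, and the Appendix shows that $\chi_1\approx-0.0036$. The quadratic summand in $D_{12}$ is $2\nu_1\chi_1\neq0$, so (A3) holds. At rotation angle $\theta$ the population criterion is a constant plus
$$2(1-b)\{1/8+\chi_1(\cos^4\theta+\sin^4\theta)\}^2,$$
which is maximal only at odd multiples of $\pi/4$. The sample criterion converges uniformly. Hence, for every $b<1$, gSOBI converges to equally weighted mixtures of the two components.

**Proposition 1.** *Suppose that for each pair of light components, either $b\mu_{\tau j}\ne b\mu_{\tau l}$ for some $\tau\in\mathcal T_1$, or $(\chi_{\tau j},\chi_{\tau l})\neq(0,0)$ for some $\tau\in\mathcal T_2$. Then (B3) holds for $\lambda=1$. It holds for $\lambda=0$ if, in addition, all $\chi_{\tau j}$, $\tau\in\mathcal T_2$, are nonnegative.*

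If $b>0$ and $\mathcal T_2\subset\mathcal T_1$, as in the choices recommended by MMNT, their (A3) implies the condition on pairs. The version $\lambda=1$ is then identified under (A3) alone. The sign condition holds for ARMA-GARCH components with all $\psi_i\ge0$, which include pure GARCH components and all those simulated by MMNT.

### 4.3 Asymptotic properties

The error is measured on the random scale
$$\rho_{jl}=\frac{\zeta_j+\zeta_l}{M_j+M_l},\qquad\text{where}\quad \zeta_j=\frac{\|y_j\|_6^3}{n},\quad M_j=1+\frac1n\sum_{\tau\in\mathcal T_2}\sum_ty_{tj}^2y_{t+\tau,j}^2 .$$
For the expansion, a component without fourth moments must have clustered extremes, in the following sense.

- **(B4)** $\|y_j\|_4^4=O_P(nM_j)$ for every $j$.

**Theorem 1.** *Under (B1)–(B3), the rows of the estimator can be ordered and signed so that the following hold.*

*(i) $\boldsymbol G\to_P\boldsymbol I_p$.*

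*(ii) If (B4) holds, then $g_{jj}=1+o_P(n^{-1/2})$ and, for $j\neq l$,*
$$g_{jl}=\frac{T_{jl}-T_{lj}+\hat c_{jl}R_{jl}}{\hat D_{jl}}+o_P(\rho_{jl}),\qquad g_{jl}=O_P(\rho_{jl}),\qquad \rho_{jl}=o_P(n^{-1/4}). \tag{4}$$

*(iii) The condition in (B4) is satisfied by every component with a finite fourth moment, and by every ARMA-GARCH component. An ARMA-GARCH component is light if and only if $\kappa>4$.*

*Part (ii) also holds for any sequence of solutions of (2) with $\boldsymbol G\to_P\boldsymbol I_p$. In that case (B3) can be reduced to $D_{jl}\neq0$ for light pairs.*

In particular, gSOBI separates any independent strictly stationary GARCH processes of Section 3, provided at most one has $\alpha=0$. If components $j$ and $l$ have sixth moments, then $\rho_{jl}=O_P(n^{-1/2})$, and (4) is the expansion of MMNT. This remains so however heavy the other components are.

**Corollary 1.** *Assume (B1)–(B4). Let $J$ be a set of components with finite sixth moments, each a time-invariant measurable function of an iid sequence. Then, for distinct $j,l\in J$,*
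$$\sqrt n\,\hat\gamma_{jl}=\frac1{\sqrt n}\sum_{t=1}^n\frac{w_{tj}s_{tl}-w_{tl}s_{tj}+c_{jl}s_{tj}s_{tl}}{D_{jl}}+o_P(1),$$
*where $w_{tj}$ is (3) with $s,\mu,q$ in place of $y,\hat\mu,\hat q$, minus its mean. These variables are jointly asymptotically normal with mean zero, and the limiting covariances are the limits of those of the displayed sums.*

### 4.4 Limiting distributions in the ARMA-GARCH model

Let $j\ne l$ be ARMA-GARCH components, let $\kappa=\min(\kappa_j,\kappa_l)$, and define $L_n$ with this $\kappa$. The rate will be $v_n=L_n(4)/L_n(6)^{1/2}$, shown in Table 1.

*Table 1: Rate of convergence of $\hat\gamma_{jl}$.*

| $\kappa$ | $(0,4)$ | $4$ | $(4,6)$ | $6$ | $(6,\infty]$ |
|---|---|---|---|---|---|
| $v_n$ | $n^{1/\kappa}$ | $n^{1/4}\log n$ | $n^{1-3/\kappa}$ | $(n/\log n)^{1/2}$ | $n^{1/2}$ |

If $\kappa_j=\kappa$, let $X_j^{(i)}$ be the clusters (1) of $s_j$. Let $s_l^{(i)}$ be iid copies of $s_l$, independent of the clusters, and define
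$$U^j_\tau=\sum_{i\ge1}\sum_{t\in\mathbb Z}\big(X^{(i)}_{tj}X^{(i)}_{t+\tau,j}\big)^2\quad(\kappa<4),\qquad V^j_\tau=\sum_{i\ge1}\sum_{t\in\mathbb Z}h_\tau(X_j^{(i)})_t\,s^{(i)}_{tl}\quad(\kappa<6).$$
For $\kappa=4$, let $U_\tau^j$ be the constant limit of $(n\log n)^{-1}\sum_t\tilde s_{tj}^2\tilde s_{t+\tau,j}^2$. For $\kappa=6$, let $(V^j_\tau)_{\tau\in\mathcal T_2}$ be the normal limit of $(n\log n)^{-1/2}\sum_th_\tau(\tilde s_j)_t\tilde s_{tl}$. Both exist by Lemma 3 in the Appendix.

If $\kappa_j>\kappa$, put $U^j_\tau=V^j_\tau=0$. Define $(U^l,V^l)$, independent of $(U^j,V^j)$, by interchanging $j$ and $l$.

**Theorem 2.** *Assume (B1)–(B4), and let $j\neq l$ be ARMA-GARCH components with $\kappa_j>2$ and any $\kappa_l>0$.*

*(i) If $\kappa>6$, then $v_n\hat\gamma_{jl}$ has the normal limit of Corollary 1.*

*(ii) If $4<\kappa\le6$, then*
$$v_n\hat\gamma_{jl}\to_d\frac{2(1-b)}{D_{jl}}\sum_{\tau\in\mathcal T_2}(q_{\tau j}V^j_\tau-q_{\tau l}V^l_\tau).$$

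*(iii) If $\kappa\le4$, then*
$$v_n\hat\gamma_{jl}\to_d\frac{\sum_{\tau\in\mathcal T_2}(U^j_\tau V^j_\tau-U^l_\tau V^l_\tau)}{2\sum_{\tau\in\mathcal T_2}\{(U^j_\tau)^2+(U^l_\tau)^2\}} .$$

*The limit is normal for $\kappa=6$ and symmetric $\kappa/3$-stable for $4\le\kappa<6$. It has no atoms in (iii). It has no atoms in (ii) if $q_{\tau k}\ne0$ for some $\tau\in\mathcal T_2$ and some $k\in\{j,l\}$ with $\kappa_k=\kappa$.*

The last condition always holds for pure GARCH components. Hence the case $\kappa=6$ shows that the moment order in Corollary 1 cannot be lowered. The case $\kappa=4$ shows that the exponent $1/4$ in Theorem 1 cannot be raised.

## 5 Application

MMNT fit GARCH models to seven components extracted from exchange rates. For their series 1 and 3, the estimates of $(\alpha,\beta)$ are $(0.136,0.849)$ and $(0.141,0.847)$. In both cases $\alpha+\beta<1$, while $\mathrm E(\alpha\epsilon_0^2+\beta)^2=(\alpha+\beta)^2+2\alpha^2$ equals $1.007$ and $1.016$. Both tail indices therefore lie in $(2,4)$.

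Suppose that the fitted models are correct and that the light components satisfy (B3). Then Theorem 1 justifies the separation. Every off-diagonal element involving series 1 or 3 follows Theorem 2(iii), so root-$n$ standard errors are of the wrong order for these elements.

## 6 Conclusion

Heavy GARCH tails do not destroy the consistency of gSOBI, and they affect only the pairs of components in which they occur. Consistency can instead fail through a negative cross-cumulant, which the choice $\lambda=1$ remedies. For rows belonging to components with infinite variance, we have proved consistency and the expansion (4), but have not derived the limit laws.

## Appendix

### Auxiliary results

An array $\xi_{mn}$ is *negligible* if $\lim_m\limsup_nP(|\xi_{mn}|>\eta)=0$ for all $\eta>0$. Negligible errors can be discarded when letting first $n$ and then $m$ tend to infinity (Billingsley, 1999, Theorem 3.2). We write $\xi_n\asymp_P\xi_n'$ if each is $O_P$ of the other.

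Let $\psi^{(m)}$ be $\psi$ truncated after lag $m$, and let $s^{[m]}=\psi^{(m)}*z$. For a homogeneous polynomial $f$ of degree $r$, put $f_t(x)=f(x_{t+1},\dots,x_{t+k})$. Boundary terms in the sums below are $O_P(1)$ and are omitted. By Hölder's inequality,
$$\begin{aligned}
\sum_t|f_t(x)-f_t(x')|&\le C\|x-x'\|_r(\|x\|_r+\|x'\|_r)^{r-1},\\
\|h_\tau(x)-h_\tau(x')\|_2&\le C\|x-x'\|_6(\|x\|_6+\|x'\|_6)^2.
\end{aligned}\tag{5}$$
If $s_l$ is centred, has spectral density at most $C/(2\pi)$, and is independent of the weights $w$, then
$$\mathrm E\Big\{\Big(\sum_tw_ts_{tl}\Big)^2\,\Big|\,w\Big\}\le C\sum_tw_t^2. \tag{6}$$
The same bound holds for $\tilde s_l$, since centring the series amounts to centring the weights. For an ARMA-GARCH process with finite variance, it holds for $s_l-s_l^{[m]}$ with a constant tending to zero as $m\to\infty$.

**Lemma 1.** *For an ARMA-GARCH process and $r\ge2$, we have $\|s\|_r^r=O_P(L_n(r))$ and $\|s-\tilde s\|_r^r=o_P(L_n(r))$, and $\|s-s^{[m]}\|_r^r/L_n(r)$ is negligible.*

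*Proof.* The Gaussian case is immediate. Otherwise let $r\geq1$, $x=n^{1/\kappa}$ and $0<a<\min(1,\kappa)$. Then
$$\mathrm E\|z\|_r^a\le\big(n\,\mathrm E|z_0|^r1_{\{|z_0|\le x\}}\big)^{a/r}+n\,\mathrm E|z_0|^a1_{\{|z_0|>x\}}\le CL_n(r)^{a/r}.$$
Hence $\mathrm E\|s-s^{[m]}\|_r^a\le CL_n(r)^{a/r}\sum_{i>m}|\psi_i|^a$, and similarly for $s$.

If $\kappa>1$, then $\bar s\to0$. If $\kappa\le1$, the case $r=1$ gives $\bar s=O_P(n^{1/\kappa-1}\log n)$. In both cases $n|\bar s|^r=o_P(L_n(r))$ for $r\ge2$. ∎

For two ARMA-GARCH components write $V^j_{n\tau}=\sum_th_\tau(\tilde s_j)_t\tilde s_{tl}$, and define $V^l_{n\tau}$ symmetrically. Suppose that $\kappa=\min(\kappa_j,\kappa_l)\le6$ and $\kappa_l>2$. Then
$$\bar s_l\sum_th_\tau(\tilde s_j)_t=O_P(n^{-1/2}L_n(3))=o_P(L_n(6)^{1/2}).$$
With (5), (6) and Lemma 1, this shows that the centring in $V^j_{n\tau}$ can be ignored on the scale $L_n(6)^{1/2}$. If moreover $\kappa_j>\kappa$, then (6) gives $V^j_{n\tau}=o_P(L_n(6)^{1/2})$.

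**Lemma 2.** *Let $\kappa=\kappa_j\le\kappa_l$ and $\kappa<6$. For homogeneous polynomials $f$ of degree $r>\kappa$, $r\ge2$,*
$$n^{-r/\kappa}\sum_tf_t(\tilde s_j)\to_d\sum_{i,t}f_t(X_j^{(i)}).$$
*The limit is finite, and it is almost surely positive if $f\ge0$ and $f\not\equiv0$. If $\kappa_l>2$, then $n^{-3/\kappa}V^j_{n\tau}\to_dV^j_\tau$. These limits hold jointly, and jointly with their independent counterparts for $l$ if $\kappa_l=\kappa$.*

*Proof.* To record one component during the extremes of the other, consider
$$\boldsymbol\xi_t=(z_{tj},\ z_{tj}\tanh z_{tl},\ z_{tl},\ z_{tl}\tanh z_{tj})$$
with the maximum norm, so that $\|\boldsymbol\xi_t\|=\max(|z_{tj}|,|z_{tl}|)$. Given $|z_{0j}|>x$, the series $\boldsymbol\xi/x$ converges to $(Y_t,Y_t\tanh z'_t,0,0)_t$, where $z'$ is an independent copy of $z_l$. The event $|z_{0l}|>x$ contributes the symmetric term if $\kappa_l=\kappa$, and nothing otherwise. Thus $\boldsymbol\xi$ has a tail process and is regularly varying. It is also geometrically $\beta$-mixing.

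For $0<a<\min(2,\kappa)$, the GARCH recursion gives $\mathrm E(|z_t|^a\mid z_u,u\le0)\le C(1+\varrho^t\sigma_1^a)$, where $\varrho=\mathrm E(\alpha\epsilon_0^2+\beta)^{a/2}<1$. By Markov's inequality, $P(|z_t|>x,|z_0|>x)\le C(x^{-a}+\varrho^{|t|})x^{-\kappa}$. With $k_n=\lceil\log^2n\rceil$ and the independence of the components, we get, for every $u>0$,
$$\lim_m\limsup_nP\Big(\max_{m\le|t|\le k_n}\|\boldsymbol\xi_t\|>un^{1/\kappa}\ \Big|\ \|\boldsymbol\xi_0\|>un^{1/\kappa}\Big)=0 .$$

Under these conditions, Theorem 3.6 and Lemma 6.2 of Basrak et al. (2018) give the following. Cut $n^{-1/\kappa}(\boldsymbol\xi_1,\dots,\boldsymbol\xi_n)$ into blocks of length $k_n$, viewed as null sequences modulo shifts with the uniform norm. The point process of the blocks and their relative positions converges in distribution, away from the zero sequence, to a Poisson process. Its positions are iid uniform on $[0,1]$, and its clusters are formed from the tail process as in (1).

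The conditioning and scaling in (1) involve only norms. The clusters of type $j$ are therefore $(Z^{(i)}_t,Z^{(i)}_t\tanh z^{(i)}_{tl},0,0)_t$, with independent copies $z_l^{(i)}$ of $z_l$. Clusters of type $l$, if present, form an independent Poisson process.

Take a Skorokhod representation. No $Z_t^{(i)}$ vanishes, so there are times $t_{ni}$, with $t_{ni}/n$ tending to distinct points of $(0,1)$, such that for every $i$ and $t$,
$$n^{-1/\kappa}z_{t_{ni}+t,j}\to Z_t^{(i)},\qquad z_{t_{ni}+t,l}\to z^{(i)}_{tl}.$$
Replace $s_j$ by $\psi^{(m)}*(z_j1_{\{|z_j|>n^{1/\kappa}/m\}})$, and replace the factor $s_l$ in $V^j_{n\tau}$ by $s_l^{[m]}$. Each statistic becomes a sum over finitely many windows around exceedances. Almost surely no $|Z_t^{(i)}|$ equals $1/m$, so these sums converge jointly to the correspondingly truncated limits.

It remains to remove the truncation, in the manner of Davis and Mikosch (1998). For $r>\kappa$,
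$$n^{-r/\kappa}\,\mathrm E\big\|z_j1_{\{|z_j|\le n^{1/\kappa}/m\}}\big\|_r^r\le Cm^{\kappa-r}.$$
By Lemma 1, (5) and (6), the replacement errors are negligible.

On the limit side, tightness of $n^{-r/\kappa}\|z_j\|_r^r$ implies $\sum_{i,t}|Z^{(i)}_t|^r<\infty$ almost surely. By Young's inequality, the truncated clusters converge to $(X_t^{(i)})$ in $\ell^r$ over $(i,t)$. Now (5), and (6) applied given the clusters, show that the truncated limits converge in probability to the stated ones. Positivity follows from (N). ∎

**Lemma 3.** *(a) If $\kappa_j=\kappa\in\{2,4,6\}$ and $f$ is homogeneous of degree $\kappa$, then $(n\log n)^{-1}\sum_tf_t(\tilde s_j)$ converges in probability to a constant. The constant is positive if $f\ge0$ and $f\not\equiv0$.*

*(b) If $\kappa_j=6\le\kappa_l$, then $(n\log n)^{-1/2}(V^j_{n\tau},V^l_{n\tau})_{\tau\in\mathcal T_2}$ has a centred normal limit $(V^j,V^l)$. The two vectors are independent, and $V^j$ is nonsingular.*

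*Proof.* Let $\boldsymbol z_t$ and $\boldsymbol z'_t$ be finite windows of $z_j$ and $z_l$ centred at $t$, and let $\boldsymbol Y$ be the corresponding window of $Y$. For a homogeneous polynomial $\pi$ of degree $\kappa$ and an integrable $\phi(\boldsymbol z'_0)$, we first show that
$$\frac1{n\log n}\sum_{t=1}^n\pi(\boldsymbol z_t)\phi(\boldsymbol z'_t)\to_Pc_0\,\mathrm E\pi(\boldsymbol Y/|Y_0|)\,\mathrm E\phi(\boldsymbol z'_0). \tag{7}$$

Let $H$ be the limit of $x^\kappa P(\boldsymbol z_0/x\in\cdot)$. The measure $\pi\,dH$ is scale invariant and does not charge $\{u_0=0\}$. Therefore, as $x\to\infty$,
$$\mathrm E\,\pi(\boldsymbol z_0)1_{\{x<\|\boldsymbol z_0\|\le ex\}}\to\int_{1<\|\boldsymbol u\|\le e}\pi\,dH=\int_{1<|u_0|\le e}\pi\,dH=\kappa c_0\,\mathrm E\pi(\boldsymbol Y/|Y_0|).$$
Replace $\pi(\boldsymbol z_t)$ by $\pi_t=\pi(\boldsymbol z_t)1_{\{\|\boldsymbol z_t\|^\kappa\le Kn\}}$, which changes the sum with probability $O(1/K)$. Summing over shells gives $\mathrm E\pi_t/\log n\to c_0\mathrm E\pi(\boldsymbol Y/|Y_0|)$ and $\mathrm E|\pi_t|=O(\log n)$. By the latter bound and independence, we may take $\phi$ bounded.

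Since $\mathrm E\pi_t^2=O(n)$ and $|\pi_t|=O(n)$, geometric mixing bounds the lag $k$ covariance of the summands by $C\min(n,n^2\varrho^k)$ for some $\varrho<1$. The variance of the sum is thus $O(n^2\log n)$, which proves (7).

(a) For $s_j^{[m]}$, (7) gives the limit $c_0\mathrm Ef_0(\psi^{(m)}*Y/|Y_0|)$. By (5) and Lemma 1 the truncation error is negligible, so these constants converge to the required limit. Fatou's lemma and (N) give positivity.

(b) By (5), (6) and Lemma 1, we may truncate both filters and ignore centring. A linear combination of the statistics is then $\sum_t\xi_t$, where $\xi_t=W_{tj}s_{tl}+W_{tl}s_{tj}$ and $W_k$ is a linear combination of the $h_\tau(s_k)$.

Given $|z_j|$ and $|z_l|$, the $\xi_t$ are centred and have a fixed finite range of dependence. They are bounded by $B_t=C(\|\boldsymbol z_t\|^3\|\boldsymbol z_t'\|+\|\boldsymbol z_t\|\|\boldsymbol z'_t\|^3)$. Since $P(B_t>x)=O(x^{-2})$, we have $\max_tB_t=O_P(n^{1/2})$ and $\sum_tB_t^2=O_P(n\log n)$.

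The conditional variance is a sum over $t$ of even monomials of degrees $(6,2)$, $(2,6)$ and $(4,4)$ in two windows. The integrable ones, including all those of degree $(4,4)$, contribute $O_P(n)$. The others are covered by (7). Thus the conditional variance divided by $n\log n$ tends to a constant, with no cross term between $W_j$ and $W_l$. The central limit theorem for uniformly small $m$-dependent arrays (Orey, 1958) gives normality and independence.

Monomials containing an odd power have limit zero in (7), by sign symmetry. The variance contributed by $W_j$ is therefore the limit of $(n\log n)^{-1}\sum_{t,u}W_{tj}W_{uj}\mathrm E(s_{tl}s_{ul})$. The spectral density of $s_l^{[m]}$ is bounded away from zero for large $m$. Applying (a) to $W_{tj}^2$ shows that this variance stays away from zero as $m\to\infty$, unless the combination $W_j$ is trivial. ∎

**Proof of Theorem 1(iii).** A finite fourth moment implies the condition in (B4), since $M_j\ge1$. For an ARMA-GARCH component, Lemmas 1–3 and the ergodic theorem give
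$$\hat S_{jj}\asymp_P\frac{L_n(2)}n,\qquad M_j\asymp_P\frac{L_n(4)}{n\hat S_{jj}^2},\qquad \|y_j\|_4^4=O_P\Big(\frac{L_n(4)}{\hat S_{jj}^2}\Big),\qquad \zeta_j=O_P\Big(\frac{L_n(6)^{1/2}}{n\hat S_{jj}^{3/2}}\Big). \tag{8}$$
Here $L_n$ refers to $\kappa_j$, and Lemma 2 is applied with an auxiliary Gaussian white noise as component $l$. This proves the condition in (B4). Also $M_j\to_P\infty$ if $\kappa_j\le4$, so such a component is not light. If $\kappa_j>4$, it is light by the Cauchy–Schwarz inequality. ∎

For a component with finite variance, $n^{-1}\sum_t(\tilde s_t\tilde s_{t+\tau}-s_ts_{t+\tau})^2\to_P0$. Together with the ergodic theorem and (8), this shows that $M_j\to_P\infty$ for every heavy component. For light components, $M_j$, $\hat\mu_{\tau j}$ and $\hat q_{\tau j}$ converge to their population values. Always $|\hat\mu_{\tau j}|\le1$ and $1\le M_j\le Cn$.

**Lemma 4.** *Assume (B1) and (B2). There are constants $\delta_n\to0$, with $\delta_n\ge n^{-1/4}$, for which the following hold. The off-diagonal elements of $\boldsymbol R$ and the mixed coefficients of $A_\tau$ are $O_P(n^{-1/2})$. For distinct indices $a,c,d,e$, the coefficients of $P_\tau$ satisfy:*

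| Monomial | Coefficient |
|---|---|
| $u_a^4$ | $O_P(M_a)$ |
| $u_a^2u_c^2$ | $O_P(1)$, with limit $2+4(1-\lambda)\mu_{\tau a}\mu_{\tau c}$ if both are light |
| $u_a^3u_c$ | $O_P(\zeta_a)$, and also $O_P(\delta_nM_a^{3/4})$ |
| $u_a^2u_cu_d$ | $O_P(\delta_n^2M_a^{1/2})$ |
| $u_au_cu_du_e$ | $O_P(n^{-1/2})$ |

*Under (B4) one can take $\delta_n=n^{-1/4}$, and $C^{-1}n^{-1/2}\le\zeta_a/M_a=o_P(n^{-1/4})$.*

*Proof.* For weights $w$ independent of $s_c$,
$$\sum_tw_ty_{tc}=O_P(\|w\|_2),\qquad \sum_t|w_t|y_{tc}^2=O_P(\|w\|_1). \tag{9}$$
With finite variance, this follows from (6) and Markov's inequality.

With infinite variance, replace $z_t$ by $z_t1_{\{|z_t|\le Kn^{1/\kappa}\}}$. By sign symmetry this is white noise, and its variance is $O(L_n(2)/n)$. With probability $1-O(K^{-\kappa})$, no $z_t$ with $|t|\le n$ is altered. On that event $s_1,\dots,s_n$ change by an amount exponentially small in $n$, in probability. Apply the finite variance argument to the truncated series and use $\hat S_{cc}\asymp_PL_n(2)/n$. This proves (9).

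Now apply (9) to one component at a time, starting with one that occurs to the first power, if there is one. This gives the claims for $\boldsymbol R$ and $A_\tau$. For the last four rows of the table it gives, respectively,
$$O_P(1),\qquad O_P(n^{-1}\|h_\tau(y_a)\|_2+n^{-1/2}),\qquad O_P(n^{-1}\|y_a\|_4^2),\qquad O_P(n^{-1/2}).$$
The limit in the second row of the table follows from the ergodic theorem, the products being integrable by independence. Also $\|h_\tau(y_a)\|_2\le2n\zeta_a$ and $\zeta_a\ge n^{-1/2}$.

If component $a$ satisfies the condition in (B4), then $n^{-1}\|y_a\|_4^2=O_P(n^{-1/2}M_a^{1/2})$ and
$$\zeta_a\le n^{-1}\|y_a\|_4^3=O_P(n^{-1/4}M_a^{3/4}). \tag{10}$$
Otherwise it has finite variance, so $\max_t|y_{ta}|=o_P(n^{1/2})$. Then $\|y_a\|_4^2=o_P(n)$ and $\|h_\tau(y_a)\|_2\le2\max_t|y_{ta}|(nM_a)^{1/2}=o_P(nM_a^{1/2})$. Hence a suitable $\delta_n$ exists.

The lower bound on $\zeta_a/M_a$ follows from $nM_a\le C\|y_a\|_4^4\le Cn^{1/2}\|y_a\|_6^3$. For heavy components, the upper bound follows from (10). For light ones, (B4) and the ergodic theorem force a finite fourth moment. Then $\max_t|y_{ta}|=o_P(n^{1/4})$, and $\zeta_a\le n^{-1}\max_t|y_{ta}|\,\|y_a\|_4^2=o_P(n^{-1/4})$. ∎

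### Proof of Theorem 1(i) and (ii)

On events of probability arbitrarily close to one, the preceding relations hold for large $n$ with deterministic constants and null sequences. It suffices to treat an arbitrary sequence of samples from these events, since uniformity follows by choosing worst cases. We therefore write $O$ and $o$. We may also pass to subsequences, because a failure of the conclusion would persist along one.

**Step 1: consistency and a first bound.** We show that, after ordering and signing the rows,
$$g_{kk}\to1,\qquad |g_{kl}|+|g_{lk}|=O(\delta_nM_k^{-1/4})\quad\text{for all } l\ne k. \tag{11}$$
The constraint gives $\boldsymbol G^T\boldsymbol G=\boldsymbol R^{-1}$. Hence both $\boldsymbol G^T\boldsymbol G$ and $\boldsymbol G\boldsymbol G^T$ equal $\boldsymbol I_p+O(n^{-1/2})$. Note that $n^{-1/2}=O(\delta_nM_k^{-1/4})$ for every $k$.

Assume that all ratios $M_k/M_l$ converge in $[0,\infty]$. Group the components into classes with comparable $M_k$, and proceed by induction from the largest order to the smallest. The light components, if any, form the last class.

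Let $\mathcal K$ be the current class. Let $\mathcal E$ be the union of the earlier classes, for which (11) holds, and let $\mathcal I$ be the complement of $\mathcal E$. Put $M=\max_{k\in\mathcal K}M_k$ if $\mathcal K$ is heavy and $M=1$ if it is light, and let $\eta=\delta_nM^{-1/4}$.

Call a bounded sequence of vectors $\boldsymbol u$ *admissible* if $u_k=O(\delta_nM_k^{-1/4})$ for $k\in\mathcal E$. The rows $\boldsymbol g_l$, $l\in\mathcal I$, and their bounded linear combinations are admissible. An admissible vector satisfies $M_a^{1/4}u_a=O(M^{1/4})$ for every $a$.

Delete from $A_\tau$ and $P_\tau$ all monomials containing an odd power or a coordinate in $\mathcal E$. By Lemma 4, this changes their values at admissible points, and their derivatives there in admissible directions, by $O(\delta_nM^{3/4})=O(\eta M)$. These values and derivatives are themselves $O(M)$. Thus, for admissible $\boldsymbol u,\boldsymbol v$, and with $\boldsymbol u^2=(u_a^2)_{a\in\mathcal I}$,
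$$\frac{F(\boldsymbol u)}{M^2}=\varphi_n(\boldsymbol u^2)+O(\eta),\qquad \frac{\boldsymbol v^T\boldsymbol T(\boldsymbol u)}{M^2}=\sum_{a\in\mathcal I}\partial_a\varphi_n(\boldsymbol u^2)u_av_a+O(\eta). \tag{12}$$
Here $\varphi_n$ is a polynomial whose coefficients converge, along a subsequence, to those of a polynomial $\varphi$.

For the light class, $\varphi(\boldsymbol u^2)=F_0(\boldsymbol u)$ on the unit sphere, $\partial_k\varphi(\boldsymbol e_k)=a_k$ and $\partial_l\varphi(\boldsymbol e_k)=d_{kl}$. For a heavy class,
$$\varphi(\boldsymbol u^2)=(1-b)\sum_{\tau\in\mathcal T_2}\Big(\sum_{k\in\mathcal K}m_{\tau k}u_k^4\Big)^2,\qquad m_{\tau k}=\lim\frac{\hat q_{\tau k}}M\ge0,\qquad \sum_\tau m_{\tau k}>0 .$$

Along a subsequence, the $\mathcal I\times\mathcal I$ block of $\boldsymbol G$ converges to an orthogonal matrix $\boldsymbol O$ with rows $\boldsymbol o_l^T$. Any orthogonal transformation of the rows in $\mathcal I$ preserves the constraint and leaves the other terms of the criterion unchanged. By (12), $\boldsymbol O$ therefore maximizes $\sum_{l\in\mathcal I}\varphi(\boldsymbol o_l^2)$.

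For the light class, (B3) shows that $\boldsymbol O$ is a signed permutation. For a heavy class, the Cauchy–Schwarz inequality gives
$$\sum_l\Big(\sum_km_{\tau k}o_{lk}^4\Big)^2\le\sum_km_{\tau k}^2\sum_lo_{lk}^6\le\sum_km_{\tau k}^2 .$$
The identity attains this bound. Equality for all $\tau$ forces each column in $\mathcal K$ to be a signed coordinate vector. In both cases we can order and sign the rows in $\mathcal I$ so that $\boldsymbol o_k=\boldsymbol e_k$ for $k\in\mathcal K$. Then
$$\Delta_{\mathcal K}=\max\{|g_{kl}|,|g_{lk}|:k\in\mathcal K,\ l\in\mathcal I\setminus\{k\}\}\to0 .$$

For such $k$ and $l$, each product $g_{ka}g_{la}$, $a\in\mathcal I$, is $O(\Delta_{\mathcal K})$. Equations (2) and (12) therefore give
$$\sum_{a\in\mathcal I}\{\partial_a\varphi(\boldsymbol e_k)-\partial_a\varphi(\boldsymbol o_l^2)\}g_{ka}g_{la}=O(\eta)+o(\Delta_{\mathcal K}). \tag{13}$$
There are two cases.

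- If $l\notin\mathcal K$, the class is heavy and $\nabla\varphi(\boldsymbol o_l^2)=\boldsymbol 0$. The left side of (13) is $4(1-b)\sum_\tau m_{\tau k}^2\,g_{kk}g_{lk}$.
- If $l\in\mathcal K$, the terms with $a\notin\{k,l\}$ are $O(\Delta_{\mathcal K}^2)$. Near orthogonality of the rows gives $g_{kl}+g_{lk}=O(\eta)+o(\Delta_{\mathcal K})$. Up to an error of this order, the left side is $D_{kl}g_{lk}$ for the light class, and $4(1-b)\sum_\tau(m_{\tau k}^2+m_{\tau l}^2)g_{lk}$ for a heavy class.

In each case the coefficient of $g_{lk}$ has a nonzero limit. So the off-diagonal elements of column $k$ are $O(\eta)+o(\Delta_{\mathcal K})$; those in the rows $\mathcal E$ are $O(\eta)$ by induction. Since $\sum_ag_{ak}g_{al}=O(n^{-1/2})$, the same bound holds for $g_{kl}$.

Hence $\Delta_{\mathcal K}=O(\eta)$, which completes the induction and proves (i). Beyond (2), maximality was used only to identify $\boldsymbol O$. Thus (11) also holds for consistent solutions of (2).

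**Step 2: the expansion.** Assume (B4), so that $\delta_n=n^{-1/4}$. Lemma 4 gives $n^{-1/2}=O(\rho_{jl})$ and $\rho_{jl}=o(n^{-1/4})$. Let $\Delta=n^{-1/2}+\max_{j\ne l}|g_{jl}|$. The constraint gives
$$g_{jj}=1+O(\Delta^2),\qquad g_{jl}+g_{lj}+R_{jl}=O(\Delta^2). \tag{14}$$

Fix $j\ne l$ and now put $M=M_j+M_l$. Let $p_\tau$ be the coefficient of $u_j^2u_l^2$ in $P_\tau$. Each term of $\boldsymbol g_l^T\nabla P_\tau(\boldsymbol g_j)$ has one factor from $\boldsymbol g_l$ and three from $\boldsymbol g_j$. By Lemma 4 and (11), the monomials contribute as follows.

- $u_j^4$ gives $4(\hat q_{\tau j}+1)g_{lj}+O(M\Delta^2)$.
- The monomials $u_j^3u_c$ together give $\partial_lP_\tau(\boldsymbol e_j)+O(\Delta\zeta_j)$.
- $u_j^2u_l^2$ gives $2p_\tau g_{jl}+O(\Delta^2)$, and any other $u_a^2u_c^2$ gives $O(\Delta^2)$.
- For $k\notin\{j,l\}$, each of $u_k^4$, $u_k^3u_c$ and $u_k^2u_cu_d$ gives $O(n^{-1})$, because $g_{jk}$ and $g_{lk}$ are $O((nM_k)^{-1/4})$.
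- $u_l^4$ and $u_l^3u_c$ have coefficients $O(M)$ and at least two factors $O(\Delta)$.
- The remaining monomials have coefficients $O(Mn^{-1/2})$ and at least one factor $O(\Delta)$.

Therefore
$$\boldsymbol g_l^T\nabla P_\tau(\boldsymbol g_j)=\partial_lP_\tau(\boldsymbol e_j)+4(\hat q_{\tau j}+1)g_{lj}+2p_\tau g_{jl}+O(\Delta\zeta_j+M\Delta^2),$$
where $\partial_lP_\tau(\boldsymbol e_j)=O(\zeta_j)$. The same bounds give $P_\tau(\boldsymbol g_j)-1=\hat q_{\tau j}+o(M_j)$, $A_\tau(\boldsymbol g_j)=\hat\mu_{\tau j}+O(\Delta^2)$ and
$$\boldsymbol g_l^T\nabla A_\tau(\boldsymbol g_j)=\partial_lA_\tau(\boldsymbol e_j)+2\hat\mu_{\tau j}g_{lj}+2\hat\mu_{\tau l}g_{jl}+O(\Delta^2).$$
Moreover $p_\tau=2+4(1-\lambda)\hat\mu_{\tau j}\hat\mu_{\tau l}+o(M)$, since either both components are light or $M\to\infty$. Multiplying out and using (14), we obtain
$$\boldsymbol g_l^T\boldsymbol T(\boldsymbol g_j)=T_{jl}+\hat a_jg_{lj}+\hat d_{jl}g_{jl}+M^2\{o(\rho_{jl}+|g_{jl}|)+O(\Delta^2)\}.$$
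Insert this and its counterpart into (2), and eliminate $g_{lj}$ by (14). The result is
$$\hat D_{jl}g_{jl}=T_{jl}-T_{lj}+\hat c_{jl}R_{jl}+M^2\{o(\rho_{jl}+|g_{jl}|)+O(\Delta^2)\}. \tag{15}$$

The ratio $|\hat D_{jl}|/M^2$ stays away from zero. For a light pair this follows from $D_{jl}\ne0$. Otherwise $M\to\infty$ and
$$\hat D_{jl}=4(1-b)\sum_{\mathcal T_2}(\hat q_{\tau j}^2+\hat q_{\tau l}^2)+O(M),\qquad \sum_{\mathcal T_2}(\hat q_{\tau j}+\hat q_{\tau l})=M+O(1). \tag{16}$$
The first three terms on the right of (15) are $O(M^2\rho_{jl})$, so $g_{jl}=O(\rho_{jl}+\Delta^2)$. Taking the maximum over pairs gives $\Delta=O(\max\rho_{jl})=o(n^{-1/4})$. Thus $\Delta^2=o(n^{-1/2})$, which is $o(\rho_{jl})$ for every pair. Now (14) and (15) prove (ii). ∎

### Proof of Corollary 1

Here $\rho_{jl}=O_P(n^{-1/2})$. By the ergodic theorem, $\hat w_j$ differs from $w_j$ plus a constant by $o_P(n^{1/2})$ in $\|\cdot\|_2$. This difference is independent of $s_l$, and $\sum_ty_{tl}=0$. Also $\bar s_l\sum_tw_{tj}=o_P(n^{1/2})$. Hence (6) gives $\sqrt n\,T_{jl}=n^{-1/2}\sum_tw_{tj}s_{tl}+o_P(1)$. The term $R_{jl}$ is treated in the same way, and (4) gives the representation.

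Each of its terms has the form $n^{-1/2}\sum_tW_ts_{tk}$, where $W$ is a centred square integrable function of another component. Replace $W_t$ by its conditional expectation given the innovations within distance $m$ of $t$. By (6), the $L^2$ error tends to zero as $m\to\infty$, uniformly in $n$.

The new series has a bounded spectral density. So (6), with the roles reversed, allows the same replacement for $s_k$, with a larger window. The multivariate central limit theorem for stationary $m$-dependent sequences now applies. The uniform $L^2$ approximation also gives convergence of the covariances. ∎

### Proof of Theorem 2

Part (i) is a case of Corollary 1. Let $\kappa\le6$ and $M=M_j+M_l$. By (3) and Lemma 4,
$$T_{jl}=\frac{2(1-b)}{n\hat S_{jj}^{3/2}\hat S_{ll}^{1/2}}\sum_{\mathcal T_2}\hat q_{\tau j}V^j_{n\tau}+O_P(M_jn^{-1/2}),\qquad \hat q_{\tau j}=\frac{U^j_{n\tau}}{n\hat S_{jj}^2}+O(1), \tag{17}$$
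where $U^j_{n\tau}=\sum_t\tilde s_{tj}^2\tilde s_{t+\tau,j}^2$.

Suppose first that $\kappa>2$. Both sample variances tend to one, and (8) gives $M\asymp_PL_n(4)/n$ and $\rho_{jl}=O_P(1/v_n)$. Since $v_n=o(n^{1/2})$, the term $\hat c_{jl}R_{jl}$ and the remainder of $T_{jl}$ in (17) do not contribute to (4). Hence
$$v_n\hat\gamma_{jl}=\frac{2(1-b)v_n}{n\hat D_{jl}}\sum_{\mathcal T_2}(\hat q_{\tau j}V^j_{n\tau}-\hat q_{\tau l}V^l_{n\tau})+o_P(1).$$
By Lemmas 1–3, the $V_{n\tau}^k/L_n(6)^{1/2}$ converge jointly to the $V^k_\tau$, $k\in\{j,l\}$.

If $\kappa>4$, then $\hat q$ and $\hat D_{jl}$ converge to their population values, which proves (ii). If $\kappa\le4$, then $n\hat q_{\tau k}/L_n(4)\to_dU^k_\tau$ jointly with the above, and $U^k_\tau>0$ when $\kappa_k=\kappa$. Together with (16), this proves (iii) for $\kappa>2$.

Now let $\kappa=\kappa_l\le2<\kappa_j$. By (8), $M_l$ is at least of order $n/\log^2n$, whereas $M_j=O_P(n^{1-\eta})$ and $\zeta_j=O_P(n^{1/2-\eta})$ for some $\eta>0$. Since $T_{jl}=O_P(M_j\zeta_j)$ and $\hat c_{jl}=O_P(M_l+M_j^2)$, both $T_{jl}/\hat D_{jl}$ and $\hat c_{jl}R_{jl}/\hat D_{jl}$ are $o_P(n^{-1/2})$. Also, $\rho_{jl}$ and $n^{-1/2}$ are both $O_P(\hat S_{ll}^{1/2}n^{-1/\kappa})$. Dividing (4) by $\hat S_{ll}^{1/2}$ and using (16) and (17), we get
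$$\hat\gamma_{jl}=-\frac{\sum_\tau U^l_{n\tau}V^l_{n\tau}}{2\sum_\tau(U^l_{n\tau})^2}+o_P(n^{-1/\kappa}).$$
Lemma 2, with $j$ and $l$ interchanged, completes (iii).

For $\kappa=6$, the remaining claims follow from Lemma 3(b). For $4\le\kappa<6$, the limit is a sum of at most two independent series $\sum_i\Lambda_i^{-3/\kappa}\xi_i$ with iid symmetric $\xi_i$ independent of $(\Lambda_i)$. Given the clusters, the terms are independent and centred with summable variances, so the series converge almost surely. The Borel–Cantelli lemma then gives $\mathrm E|\xi_1|^{\kappa/3}<\infty$. Such series are symmetric $\kappa/3$-stable (Samorodnitsky and Taqqu, 1994, Theorem 1.4.2).

Finally, let $\kappa<6$ and condition on the clusters. A cluster $X_k^{(i)}$ enters the limit through the weights $\sum_\tau q_{\tau k}h_\tau(X_k^{(i)})$ in (ii), and $\sum_\tau U^k_\tau h_\tau(X_k^{(i)})$ in (iii). These sequences are almost surely nonzero. In (ii) this follows from (N) and the condition on $q$. In (iii) it follows because $U_\tau^k>0$ and $X^{(i)}_{tk}\ne0$ for all $t\ge1$.

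The ARMA transfer function of the other component has no zeros on the unit circle, so the induced weights on its GARCH noise are nonzero too. Condition also on the absolute values of that noise. The limit is now a convergent series of independent symmetric signs with infinitely many nonzero coefficients. By Lévy's theorem on infinite convolutions, it has no atoms. ∎

### Proof of Proposition 1

We use the standard convexity argument for contrasts; see Comon (1994). The matrix with elements $\pi_{lk}=u_{lk}^2$ is doubly stochastic. By Jensen's inequality,
$$\sum_l\Big(\sum_k\pi_{lk}\mu_{\tau k}\Big)^2\le\sum_k\mu_{\tau k}^2,$$
with equality only if $\mu_{\tau k}$ is constant on the support of each row.

In both cases of the proposition, $|q_{\tau k}|=|\chi_{\tau k}|+2(1-\lambda)\mu_{\tau k}^2$. Two more applications of Jensen's inequality bound the quadratic part at lag $\tau$, summed over the rows, by
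$$\sum_{l,k}\pi_{lk}\{|\chi_{\tau k}|\pi_{lk}+2(1-\lambda)\mu_{\tau k}^2\}^2\le\sum_kq_{\tau k}^2 .$$
Equality requires $\pi_{lk}\in\{0,1\}$ whenever $\chi_{\tau k}\ne0$. Signed permutations attain all these bounds. By the condition on pairs, no row of a maximizer can have two nonzero elements.

For $\lambda=1$, clearly $D_{jl}>0$. For $\lambda=0$ the same follows from $\nu\ge\chi\ge0$ and, omitting $\tau$,
$$\nu_j^2+\nu_l^2-2(\nu_j+\nu_l)\mu_j\mu_l\ge(\nu_j+\nu_l)\{(\chi_j+\chi_l)/2+(\mu_j-\mu_l)^2\}.\qquad∎$$

### Cross-cumulants of an ARMA-GARCH process

Let $\kappa>4$ and put $\psi_i=0$ for $i<0$. By sign symmetry, only even monomials in $z$ have nonzero expectation. Hence
$$\chi_\tau=(\mathrm Ez_0^4-3)\sum_i\psi_i^2\psi_{i+\tau}^2+\sum_{i\ne k}\operatorname{cov}(z_i^2,z_k^2)\,(\psi_i^2\psi_{k+\tau}^2+2\psi_i\psi_{i+\tau}\psi_k\psi_{k+\tau}).$$
For $\alpha>0$, both $\mathrm Ez_0^4-3$ and the covariances are positive, so $\chi_\tau>0$ if all $\psi_i\ge0$. For $\alpha=0$, $\chi_\tau=0$.

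In Example 1, $\operatorname{cov}(z_0^2,z_k^2)=2\alpha^{|k|}/(1-3\alpha^2)$ and $\mathrm Ez_0^4-3=6\alpha^2/(1-3\alpha^2)$. The first sum equals $3/16$. In the second, the distances $|i-k|=1,2,3,4$ carry the weights $-2/16$, $8/16$, $2/16$ and $1/16$. Thus
$$\chi_1=\frac{-2\alpha+17\alpha^2+2\alpha^3+\alpha^4}{8(1-3\alpha^2)},$$
which equals $-0.0279/7.76$ at $\alpha=0.1$.
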